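\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\ALG}{{\rm ALG}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\D}{{\rm D}^*}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Competitive Ratio for Online\\ Budget-Constrained DR-Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the competitive ratio that Sadeghi, Eghbali and Fazel obtained for their Generalized Sequential algorithm, which maximizes a monotone DR-submodular objective online under budget constraints. The proof differentiates one potential function and adds up its increments. Their bound for a single budget follows in the same way. We also make three points of the original statements precise, and show by examples that the bounds are false otherwise.
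\end{abstract}

\section{Introduction}
In the Adwords problem \cite{msvv,bjn}, online packing \cite{bn} and the online knapsack problem \cite{zcl}, items arrive one at a time and must be allocated at once, subject to budgets. Primal-dual algorithms put a price on each budget and raise it as the budget is spent. Their competitive ratio is the fraction of the offline optimum that they secure on every input.

Sadeghi, Eghbali and Fazel \cite{sef} extended this approach to objectives that have the Diminishing Returns (DR) property but need not be concave. Their main theorem \cite[Theorem 4.1]{sef} rests on three estimates for the whole run: a lower bound on each utility in terms of the budget spent, a lower bound on a penalized objective, and the non-negativity of that objective. We replace the three by one inequality about a single update. Our contributions are as follows.
\begin{itemize}
\item \textbf{Several budgets.} We prove the main theorem with the same constant, for the same algorithm, and against the same dual optimum. The proof uses no penalty function, no averaging of search directions and no Lipschitz constant. It also shows that the limiting output is feasible. Appendix \ref{app:main} contains all of it.
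\item \textbf{One budget.} A change of potential gives \cite[Theorem 4.2]{sef}. This includes the case where the price never rises, which the original proof does not treat.
\end{itemize}
The statements in \cite{sef} need three clarifications. Their curvature parameter is defined through the concave conjugate and then equated with a ratio; the two can differ for non-concave functions, and we use the defining formula. The constraint sets must be down-closed, as they are in every application in \cite{sef}. Finally, a single budget requires a rule for ties. Appendix \ref{app:examples} gives a counterexample to the bounds when any one of these is dropped. The proofs do not depend on those examples.

\subsection{Notation}
We follow \cite{sef}. A matrix $X\in\R^{n\times m}$ has entries $x_{i,t}$, rows $\hat x_i^T$ and columns $x_t$, and $[m]=\{1,\dots,m\}$. The order $\preceq$ is entrywise. We write $\nabla_t$ for the $t$-th entry of a gradient and $\partial_{i,t}$ for $\partial/\partial x_{i,t}$. The concave conjugate of a function $H$ and the support function of a set $F$ are
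\[
H^*(y)=\inf_{w\in\operatorname{dom}H}\big(\langle y,w\rangle-H(w)\big),\qquad \sigma_F(d)=\sup_{v\in F}\langle d,v\rangle .
\]
A set $F\subseteq\R^n_+$ is \emph{down-closed} if $0\preceq w\preceq v\in F$ implies $w\in F$.

\section{Diminishing Returns (DR) property}
\begin{definition}
A differentiable function $H$ on a subset of $\R^m_+$ is \emph{DR-submodular} if $\nabla H(x)\succeq\nabla H(x')$ whenever $x\preceq x'$. It is \emph{monotone} if $\nabla H\succeq0$.
\end{definition}
Such functions are concave along non-negative directions, but not necessarily along others. The multilinear extension of a submodular set function is the standard example; see \cite{bian} for more.

\section{Problem Statement}
There are $n$ agents and $m$ items, with a cost matrix $C\in\R_+^{n\times m}$. Item $t$ comes with a compact, convex, down-closed set $F_t\subseteq\R^n_+$ containing $0$. Let $\mathcal F$ be the set of matrices $X$ with $x_t\in F_t$ for all $t$. The \emph{load} of agent $i$ is $u_i=u_i(X)=\hat c_i^T\hat x_i$. The offline problem is
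\begin{equation}\label{eq:primal}
\OPT=\max\Big\{\sum_{i=1}^nH_i(\hat x_i)\;:\;X\in\mathcal F,\ \ u_i(X)\le1\ \ \forall i\in[n]\Big\}.
\end{equation}
Each utility $H_i$ is monotone and DR-submodular, with $H_i(0)=0$. Its domain contains the $i$-th row of every $X\in\mathcal F$, and we abbreviate $H_i(\hat x_i)$ to $H_i(X)$. We assume that $\nabla H_i$ is continuous, where \cite[Assumption 1]{sef} asks for it to be Lipschitz.

In the online problem, step $t$ reveals $c_t$, $F_t$ and the restriction of the utilities to the first $t$ items. The column $x_t$ must then be fixed. The algorithm knows numbers $0<L_i\le U_i$ such that, on the domain of $H_i$,
\begin{equation}\label{eq:LU}
\nabla H_i(x)\succeq L_i\hat c_i\quad\text{if }\hat c_i^Tx\le1,\qquad\qquad
\nabla H_i(x)\preceq U_i\hat c_i\quad\text{if }\hat c_i^Tx=1 .
\end{equation}
In \cite{sef} these are the best such constants.

\subsection{Dual Problem}
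The dual of \eqref{eq:primal} has variables $Y\in\R^{n\times m}$ and $z\in\R^n_+$, and its value is
\begin{equation}\label{eq:dual}
\D=\inf_{Y,\ z\succeq0}\ \sum_{t=1}^m\sigma_{F_t}\big((y_{i,t}-z_ic_{i,t})_{i\in[n]}\big)+\sum_{i=1}^n\big(z_i-H_i^*(\hat y_i)\big).
\end{equation}
A feasible $X$ satisfies $H_i(\hat x_i)\le\langle\hat y_i-z_i\hat c_i,\hat x_i\rangle+z_i-H_i^*(\hat y_i)$. Summing over $i$ gives $\OPT\le\D$.

\section{Generalized Sequential Algorithm and Competitive Ratio Analysis}
\subsection{Generalized Sequential Algorithm}
Agent $i$ has a non-decreasing \emph{price} function $p_i$, which is $-G_i'$ for the penalty $G_i$ of \cite{sef}. The \emph{score} of item $t$ for agent $i$ is its marginal utility less its cost at the current price:
\[
d_{i,t}(X)=\nabla_tH_i(\hat x_i)-c_{i,t}\,p_i(u_i),\qquad d_t(X)=\big(d_{i,t}(X)\big)_{i\in[n]} .
\]
\begin{algorithm}[h]
\caption{Generalized Sequential algorithm \cite{sef}}
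\begin{algorithmic}
\STATE $X\leftarrow0$
\FOR{$t=1$ {\bfseries to} $m$}
\FOR{$k=1$ {\bfseries to} $K$}
\STATE choose $v\in\argmax_{w\in F_t}\langle d_t(X),w\rangle$ and set $x_t\leftarrow x_t+v/K$
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $X^K=X$
\end{algorithmic}
\end{algorithm}

We call one pass through the inner loop an \emph{update} $(X,t,v)$, where $X$ is the matrix before the pass. The matrix only increases, and by convexity it stays in $\mathcal F$.

For $n>1$, the prices are
\begin{equation}\label{eq:price}
p_i(u)=\frac{L_i}{e-1}\big(e^{\gamma_iu}-1\big),\qquad\gamma_i=\ln\Big(1+\frac{U_i(e-1)}{L_i}\Big)\ge1,
\end{equation}
and ties are broken arbitrarily. For $n=1$, the price is
\begin{equation}\label{eq:price1}
p_1(u)=L_1\max\{1,e^{\gamma u-1}\},\qquad\gamma=1+\ln\frac{U_1}{L_1}\ge1 .
\end{equation}
In that case $F_t$ is an interval. When the score is zero, we take $v=\max F_t$ if $u_1<1$, and $v=0$ otherwise. In both cases $p_i(1)=U_i$.

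\subsection{Competitive Ratio Analysis}
The curvature parameter is given by the first formula of \cite[Definition 4.1]{sef}, which goes back to \cite{ef}.
\begin{definition}\label{def:alpha}
$\alpha_{H_i}$ is the supremum of all $\beta$ such that $H_i^*(\nabla H_i(x))\ge\beta H_i(x)$ whenever $\hat c_i^Tx\le1$.
\end{definition}
\begin{remark}\label{rem:curv}
If the domain of $H_i$ is $[0,1]^m$ or $\R^m_+$, then $\alpha_{H_i}\ge-1$. If $H_i$ is the multilinear extension of a set function with total curvature $\kappa$, then $\alpha_{H_i}\ge-\kappa$, as stated in \cite[Remark 4.1]{sef}. Appendix \ref{app:curv} derives both facts from Definition \ref{def:alpha}.
\end{remark}
As in \cite{sef}, the bounds concern a fixed instance and $K\to\infty$. Let $\bar X$ be any limit point of the outputs $X^K$, let $\bar u_i$ be its loads, and put $\ALG=\sum_iH_i(\bar X)$. Since $\mathcal F$ is compact, the bounds below also hold with $\liminf_K\sum_iH_i(X^K)$ in place of $\ALG$.

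\begin{theorem}[{\cite[Theorem 4.1]{sef}}]\label{thm:main}
Let $n>1$. With the prices \eqref{eq:price}, $\bar X$ is feasible and
\[
\OPT\le\D\le\max_{i\in[n]}\Big\{-\alpha_{H_i}+\frac e{e-1}\ln\Big(1+\frac{U_i(e-1)}{L_i}\Big)\Big\}\cdot\ALG .
\]
\end{theorem}
\noindent The proof is in Appendix \ref{app:main}. It follows the potential $\sum_i\big(\frac{e\gamma_i}{e-1}H_i-p_i(u_i)\big)$, which grows at least at the rate of the score in every coordinate that the algorithm raises. Its final value therefore pays for the support functions in \eqref{eq:dual}. For Adwords, where $U_i=L_i$ and $\alpha_{H_i}=0$, the theorem gives the ratio $1-1/e$.

\begin{theorem}[{\cite[Theorem 4.2]{sef}}]\label{thm:one}
Let $n=1$. With the price \eqref{eq:price1}, $\bar X$ is feasible and
\[
\OPT\le\D\le\Big(1-\alpha_{H_1}+\ln\frac{U_1}{L_1}\Big)\cdot\ALG .
\]
\end{theorem}
\noindent The proof is in Appendix \ref{app:one}.

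\section{Related Work}
\textbf{The original proof.} The algorithm, the prices and both bounds are from \cite{sef}, and we know of no other proof of these bounds. That paper builds on Eghbali and Fazel \cite{ef}, who treated concave objectives, introduced $\alpha$, and obtained the ratio $(1-1/e)/\gamma$ for online linear programs. We keep their choice of the final gradients and prices as the dual point, and their use of the DR property to compare earlier scores with final ones. What changes is the quantity that is summed. In \cite[Appendix D]{sef} it is $\sum_i(H_i+G_i)$, and the penalties must be removed afterwards. This takes the mean-value estimate $H_i\ge L_iu_i$, an identity for $G_i$, and the inequality $H_i+G_i\ge0$ for each agent separately, which is argued there only for the sum. Our potential already contains the final constant, so this second stage is absent.

\textbf{Online primal-dual analysis.} Comparing primal and dual increments at each update is the method of Buchbinder, Jain and Naor \cite{bjn}; see also \cite{bn}. Our proof brings the theorem of \cite{sef} within that method. Prices governed by differential equations appear in \cite{dj}, and threshold functions for knapsack problems in \cite{zcl,sun}.

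\textbf{Non-linear objectives.} Patton \cite{patton} obtains the ratio $1-1/e$ for objectives that are both concave and DR-submodular, using a different algorithm. The proof of his Theorem 3.5 is a continuous-time relative of Lemma \ref{lem}, with the potential equal to the function being greedily maximized. Thang and D\"urr \cite{td} treat multilinear extensions under general packing constraints, with a different algorithm and ratio. Their local smoothness condition plays the role of Definition \ref{def:alpha}.

\section{Conclusion}
With several budgets, the Generalized Sequential algorithm spends only where the marginal utility per unit cost is at least the current price and at least $L_i$. A single identity turns these two facts into growth of a potential, and adding up the updates gives the competitive ratio of \cite{sef}.

\appendix
\section*{Appendices}
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
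We state the summation separately, since Theorem \ref{thm:one} uses it too.

\begin{lemma}\label{lem}
Let the prices be continuous, non-negative and non-decreasing. Consider runs with $K\to\infty$ whose outputs converge to a feasible $\bar X$. Suppose that $\Psi$ is continuously differentiable on $\mathcal F$, that $\Psi(0)=0$, and that every update $(X,t,v)$ satisfies $\sum_iv_i\,\partial_{i,t}\Psi(X)\ge\langle d_t(X),v\rangle$. Then
\[
\D\le\Psi(\bar X)+\sum_{i=1}^n\big(p_i(\bar u_i)-\alpha_{H_i}H_i(\bar X)\big).
\]
\end{lemma}
\begin{proof}
Gradients fall and prices rise during a run, so scores fall. As $F_t\subseteq\R^n_+$, every update has
\[
\langle d_t(X),v\rangle=\sigma_{F_t}(d_t(X))\ge\sigma_{F_t}(d_t(X^K)).
\]
It therefore raises $\Psi$ by at least $\frac1K\sigma_{F_t}(d_t(X^K))-o(\frac1K)$. The error is uniform because $\nabla\Psi$ is uniformly continuous on the compact set $\mathcal F$. Adding the $mK$ updates and letting $K\to\infty$ gives $\Psi(\bar X)\ge\sum_t\sigma_{F_t}(d_t(\bar X))$. In \eqref{eq:dual}, take $z_i=p_i(\bar u_i)$ and let $\hat y_i$ be the gradient of $H_i$ at $\bar X$. The first sum is then at most $\Psi(\bar X)$, and $-H_i^*(\hat y_i)\le-\alpha_{H_i}H_i(\bar X)$ by Definition \ref{def:alpha}.
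\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider an update $(X,t,v)$ and an agent $i$ with $v_i>0$. Then $d_{i,t}\ge0$, since otherwise setting $v_i$ to zero would give a better point of $F_t$. If $c_{i,t}>0$, this forces $u_i\le1$, because $u_i>1$ would give
\begin{equation}\label{eq:stop}
\nabla_tH_i(\hat x_i)\le\nabla_tH_i(\hat x_i/u_i)\le U_ic_{i,t}<p_i(u_i)\,c_{i,t}.
\end{equation}
So a load grows only while it is at most $1$, and by $O(1/K)$ at a time. Hence $\bar X$ is feasible. Also $\nabla_tH_i(\hat x_i)\ge L_ic_{i,t}$, by \eqref{eq:LU} if $c_{i,t}>0$ and by monotonicity if $c_{i,t}=0$.

Now put
\[
\Psi(X)=\sum_{i=1}^n\Big(\frac{e\gamma_i}{e-1}H_i(X)-p_i(u_i)\Big),
\]
so that $\Psi(0)=0$. Since $p_i'=\gamma_i\big(p_i+\frac{L_i}{e-1}\big)$, we have the identity
\begin{equation}\label{eq:key}
\partial_{i,t}\Psi=\gamma_i\,d_{i,t}+\frac{\gamma_i}{e-1}\big(\nabla_tH_i-L_ic_{i,t}\big).
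\end{equation}
When $v_i>0$, both terms are non-negative and $\gamma_i\ge1$, so $\partial_{i,t}\Psi\ge d_{i,t}$. Lemma \ref{lem} applies, and the prices cancel:
\[
\D\le\sum_{i=1}^n\Big(\frac{e\gamma_i}{e-1}-\alpha_{H_i}\Big)H_i(\bar X)\le\max_{i\in[n]}\Big\{\frac{e\gamma_i}{e-1}-\alpha_{H_i}\Big\}\cdot\ALG.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:one}}\label{app:one}
We drop the agent index. For $u>1$, the chain \eqref{eq:stop} holds with its last inequality weak. The score is then at most zero, so $v=0$. Thus $\bar X$ is feasible.

Suppose that $\bar u\ge1/\gamma$, and take $\Psi=\gamma\big(H-\int_0^up\big)$. Every update has $v\,\partial_t\Psi=\gamma vd_t\ge vd_t$, because $vd_t\ge0$. By \eqref{eq:price1}, $\gamma\int_0^{\bar u}p=p(\bar u)$. Lemma \ref{lem} now gives $\D\le(\gamma-\alpha_H)\ALG$.

Suppose instead that $\bar u<1/\gamma$. In all but finitely many of the runs converging to $\bar X$, the price stays at $L$. All scores are then non-negative, and every update takes $v=\max F_t$. These are also valid runs for the price $p\equiv0$. Lemma \ref{lem} with that price and $\Psi=H$ gives $\D\le(1-\alpha_H)\ALG\le(\gamma-\alpha_H)\ALG$.\qed

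\section{Total Curvature and the Parameter $\alpha$}\label{app:curv}
Let $g$ be monotone and DR-submodular on $[0,1]^m$ or $\R^m_+$, and let $\vee$ be the entrywise maximum. We have the standard estimate (compare \cite[Lemma 4]{td})
\begin{equation}\label{eq:std}
g(w)\le g(x\vee w)\le g(x)+\langle\nabla g(x),(x\vee w)-x\rangle\le g(x)+\langle\nabla g(x),w\rangle .
\end{equation}
With $g=H_i$, this says that $\alpha_{H_i}\ge-1$.

Now let $H$ be the multilinear extension of a normalized monotone submodular function $f$ with total curvature $\kappa$ \cite{cc}, so that every marginal value of item $t$ is at least $(1-\kappa)f(\{t\})$. We split off a linear part, as is usual for curvature bounds \cite{svw}. Put $\ell(x)=\sum_tf(\{t\})x_t=\langle\nabla H(0),x\rangle\ge H(x)$. Since $\nabla_tH$ is an average of marginal values, $g=H-(1-\kappa)\ell$ is monotone. By \eqref{eq:std},
\[
H(w)-\langle\nabla H(x),w\rangle=g(w)-\langle\nabla g(x),w\rangle\le g(x)\le\kappa H(x).
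\]
Hence $\alpha_H\ge-\kappa$.\qed

\section{Why the Three Clarifications Are Needed}\label{app:examples}
\subsection{Ties}
Let $n=m=1$, $H(x)=x$, $c=1$ and $F_1=[0,1]$. Then $L=U=1$ and every score is zero. An algorithm that rejects on ties has $\ALG=0$, while $\OPT=1$.

\subsection{Sets that are not down-closed}
Let $n=2$ and $m=3$, with all costs equal to $1$. Put $H_1(x)=h(\sum_tx_t)$ and $H_2(x)=\sum_tx_t$. Here $h$ is concave and non-decreasing, has a Lipschitz derivative, equals the identity on $[0,1]$, and is constant on $[1.05,\infty)$. Then $L_i=U_i=1$ and $\alpha_{H_i}=0$, and both prices are $p(u)=(e^u-1)/(e-1)$.

Let $F_1,F_2,F_3$ be the segments from the origin to $(1,0)$, $(0.05,0.1)$ and $(1,1)$. The algorithm takes all of item 1. It takes all of item 2, since $0.1(1-p(0.1))>0.05\,p(1.05)$. It rejects item 3, since $p(1.05)>1$. The first budget is violated, and $\OPT/\ALG\ge2/1.15>e/(e-1)$.

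\subsection{The ratio formula for $\alpha$}
In \cite[Definition 4.1]{sef}, $\alpha_{H_i}$ is equated with
\[
\tilde\alpha_{H_i}=-\sup\Big\{\frac{H_i(x)-\langle\nabla H_i(x),x\rangle}{H_i(x)}\;:\;\hat c_i^Tx\le1,\ H_i(x)>0\Big\}.
\]
Taking $w=x$ in the conjugate shows that $\alpha_{H_i}\le\tilde\alpha_{H_i}$, with equality for concave $H_i$. We show that both theorems fail with $\tilde\alpha$ in place of $\alpha$. The utilities below are multilinear, monotone and DR-submodular, their domain is the unit cube, and $L_i,U_i$ are the best constants in \eqref{eq:LU}.

\medskip\noindent\textbf{One budget.} Fix $U>L=1$, and let $p$ and $\gamma$ be as in \eqref{eq:price1}. By the intermediate value theorem, some $\theta\in(1/\gamma,1)$ satisfies $q/\gamma-\theta=U-q$, where $q=p(\theta)\in(1,U)$. Take $N$ items of cost $\theta/N$, followed by one of cost $1$, all with $F_t=[0,1]$. Put
\[
\ell(x)=\frac\theta N\sum_{t=1}^N\big(p(t\theta/N)-1\big)x_t,\qquad H(x)=\hat c^Tx+(U-1)x_{N+1}+(1-x_{N+1})\ell(x).
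\]
The Riemann sum $\ell(\mathbf 1)$ exceeds $\int_0^\theta(p-1)=U-q$ and tends to it. For large $N$, all ratios $\nabla_tH/c_t$ lie in $[1,U]$, and both ends are attained at the last unit vector.

The algorithm takes the first $N$ items and rejects the last, so $\ALG\to q/\gamma$ as $N\to\infty$. The last item alone gives $\OPT\ge U$. Moreover $H-\langle\nabla H,x\rangle=x_{N+1}\ell(x)\le\ell(\mathbf 1)H/U$. The bound with $\tilde\alpha$ would thus give $\gamma U/q\le\gamma+(U-q)/U$, that is, $\gamma/q\le1/U$. This is false.

\medskip\noindent\textbf{Three budgets.} Number the items $0,1,\dots,N+1$, where $N\ge40$. Item $0$ is available to agents 1 and 2, items $1,\dots,N$ to agents 2 and 3, and item $N+1$ to agent 3. Each $F_t$ is the convex hull of $0$ and the unit vectors of the available agents. For $t\in[N]$, put
\[
\gamma=\ln\big(1+1.04(e-1)\big)\approx1.024970,\qquad b_t=\frac1{\gamma N}\Big(1.04-\frac{e^{t/N}-1}{e-1}\Big),\qquad B=\sum_{t=1}^Nb_t .
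\]
Write $r=\frac1B\sum_{t=1}^Nb_tx_t$, $s=\frac1N\sum_{t=1}^Nx_t$ and $a\oplus b=a+b-ab$. The costs and utilities are
\begin{align*}
\hat c_1^Tx&=\textstyle\sum_tx_t,&H_1(x)&=0.05B\,\hat c_1^Tx,\\
\hat c_2^Tx&=\tfrac1Nx_0+(1-\tfrac2N)r+\tfrac1Nx_{N+1},&H_2(x)&=B\,\hat c_2^Tx+0.05B\,(x_0\oplus r),\\
\hat c_3^Tx&=x_0+s/\gamma+x_{N+1},&H_3(x)&=\hat c_3^Tx+\tfrac{0.04}\gamma(s\oplus x_{N+1}).
\end{align*}

\emph{The claimed bound.} We have $L_1=U_1$ and $\tilde\alpha_{H_1}=0$. For agent 2, the only point of load $1$ is $\mathbf 1$, so $L_2=U_2=B$. For agent 3, $L_3=1$ and $U_3=1.04$, so $\gamma_3=\gamma$. At loads up to $1$,
\begin{align*}
H_2-\langle\nabla H_2,x\rangle&=0.05B\,x_0r\le0.05B\,r\le0.05H_2,\\
H_3-\langle\nabla H_3,x\rangle&=0.04\,(s/\gamma)\,x_{N+1}\le0.01(\hat c_3^Tx)^2\le0.01H_3 .
\end{align*}
The bound with $\tilde\alpha$ would give $\OPT/\ALG\le\max\{0.05+\frac e{e-1},\,0.01+\frac{e\gamma}{e-1}\}<1.632$.

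\emph{The run.} Item $0$ goes entirely to agent 2, whose score stays above the score $0.05B$ of agent 1. Each item $t\in[N]$ goes entirely to agent 3, whose score is at least $b_t$, while that of agent 2 is at most $(1-\frac2N)b_t$. The last item has score zero, and the score becomes negative once any of it is taken. At most $1/K$ of it is therefore allocated. Hence
\[
\ALG=(0.05+\tfrac1N)B+1.04/\gamma .
\]
It is feasible to give item $0$ to agent 1, items $1,\dots,N$ to agent 2, and the last item to agent 3. Hence
\[
\OPT\ge(1.1-\tfrac2N)B+1+0.04/\gamma .
\]
As $N\to\infty$, we have $B\to(1.04-\frac{e-2}{e-1})/\gamma\approx0.606824$, and the two right-hand sides tend to $1.04500\ldots$ and $1.70653\ldots$. So $\OPT/\ALG>1.633$ for large $N$.

\begin{thebibliography}{99}
\bibitem{msvv} A. Mehta, A. Saberi, U. Vazirani, and V. Vazirani. Adwords and generalized online matching. \emph{Journal of the ACM}, 54(5):22, 2007.
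\bibitem{bjn} N. Buchbinder, K. Jain, and J. Naor. Online primal-dual algorithms for maximizing ad-auctions revenue. In \emph{European Symposium on Algorithms}, pages 253--264, 2007.
\bibitem{bn} N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. \emph{Mathematics of Operations Research}, 34(2):270--286, 2009.
\bibitem{zcl} Y. Zhou, D. Chakrabarty, and R. Lukose. Budget constrained bidding in keyword auctions and online knapsack problems. In \emph{Workshop on Internet and Network Economics}, pages 566--576, 2008.
\bibitem{sef} O. Sadeghi, R. Eghbali, and M. Fazel. Competitive algorithms for online budget-constrained continuous DR-submodular problems. arXiv:1907.00312, 2019.
\bibitem{bian} A. A. Bian, B. Mirzasoleiman, J. M. Buhmann, and A. Krause. Guaranteed non-convex optimization: Submodular maximization over continuous domains. arXiv:1606.05615, 2016.
\bibitem{ef} R. Eghbali and M. Fazel. Worst case competitive analysis of online algorithms for conic optimization. arXiv:1611.00507, 2016.
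\bibitem{dj} N. R. Devanur and K. Jain. Online matching with concave returns. In \emph{ACM Symposium on Theory of Computing}, 2012.
\bibitem{sun} B. Sun, A. Zeynali, T. Li, M. Hajiesmaili, A. Wierman, and D. H. K. Tsang. Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging. arXiv:2010.00412, 2020.
\bibitem{patton} K. Patton. Online allocation with concave, diminishing-returns objectives. arXiv:2510.11266, 2025.
\bibitem{td} N. K. Thang and C. D\"urr. Online primal-dual algorithms with predictions for packing problems. arXiv:2110.00391, 2021.
\bibitem{cc} M. Conforti and G. Cornu\'ejols. Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado--Edmonds theorem. \emph{Discrete Applied Mathematics}, 7(3):251--274, 1984.
\bibitem{svw} M. Sviridenko, J. Vondr\'ak, and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Mathematics of Operations Research}, 42(4), 2017.
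\end{thebibliography}

\end{document}
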